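# The $n^{5/6}$ Barrier in Dyadic Regression with Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakamoto (2024) studies a kernel estimator for two-period dyadic data on $n$ nodes with endogenous links. When the Hájek projection is degenerate and the average selection effect is smooth of order $k\ge2$, the stated error rate is $n^{-(2k+2)/(2k+3)}$. We show that no estimator has this rate under the stated assumptions. For every estimator, one fixed process satisfying them produces errors of order at least $n^{-5/6}$ along a subsequence, even if the link coefficients and the fixed effects are known. Under uniform, somewhat stronger conditions that include bounded regressors, the minimax rate is $\max\{n^{-(2k+2)/(2k+3)},n^{-(4p+1)/(4p+2)}\}$. Here $p$ measures the smoothness of the selection effect node by node, and the original assumptions give only $p=1$. For $p<\min\{2,(2k+1)/4\}$ we also find the exact minimax constant, in the limit as the auxiliary bounds are relaxed. Given $k$ and a first step as fast as Sakamoto requires, a data-driven estimator attains the rate without knowing $p$ and comes arbitrarily close to the constant. With slight undersmoothing, its confidence intervals are uniformly valid.

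**Keywords:** Dyadic Data, Sample Selection, Degeneracy, Minimax Lower Bound, Bandwidth Selection.

## 1. Introduction

A trade or migration flow is observed only when the two parties form a link, and the shocks that create links may also move flows. With two periods, Kyriazidou (1997) removes the resulting bias by concentrating on observations whose selection index barely changes. Sakamoto (2024) carries this idea to a network with $n$ nodes and $N=\binom n2$ dyads and describes two regimes. If node-level shocks survive in the Hájek projection, the error is of order $n^{-1/2}$. If they do not, the error is said to be that of $N$ independent observations,
$$\delta_n\equiv n^{-(2k+2)/(2k+3)} .$$
This is $n^{-6/7}$ for $k=2$, and its exponent tends to $-1$ as $k$ grows.

How much precision is really available in the second regime? We have two objectives: to bound what any estimator can do, and to reach that bound with a feasible procedure.

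The obstacle is that selection creates dyadic dependence of its own. The selection effect vanishes for a dyad whose index does not change, but the way it departs from zero may differ across nodes. With bandwidth $h$, these differences have size $h$ and are averaged over only $n$ nodes. They contribute an error of $h/\sqrt n$. Dyad-level noise contributes $1/(n\sqrt h)$, and the two balance at $n^{-5/6}$.

Theorem 1 shows that this calculation binds every estimator. It holds on every regular design with bounded covariates, at a process that does not change with $n$, has no node-level shocks, and has an average selection effect of exactly zero. Consequently Theorem 1(2) of Sakamoto (2024) is false as stated, and changing the estimator cannot rescue its rate.

Theorem 2 determines the condition that does rescue it. On classes with bounded regressors and node-level smoothness $p$, the minimax rate is the larger of $\delta_n$ and
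$$r_n(p)\equiv n^{-(4p+1)/(4p+2)} .$$
Thus $\delta_n$ is attainable if and only if $p\ge(2k+1)/4$, and it is then optimal. Below this threshold, and for $p<2$, Theorem 3 gives the exact minimax constant as the auxiliary bounds of the class grow. For $p=1$ the constant is approached by a bias-corrected triangular kernel.

Theorem 4 concerns implementation. The new error term is a variance, so it can be estimated. If $k$ is given and the first step meets Sakamoto's rate condition, minimizing an estimated variance adapts to $p$ with no logarithmic loss. Section 4 shows that a single dummy regressor can make the new term dominant when $k\ge3$.

The closest minimax results are those of Cattaneo, Feng and Underwood (2024) for the dyadic density estimator of Graham, Niu and Powell (2024). They distinguish degeneracy at one point from degeneracy everywhere. Their sup-norm minimax rates are the node rate in general and the independent-dyad rate under degeneracy everywhere. In the selection model, exchangeability removes the selection effect only at the point used for identification, and the intermediate rates $r_n(p)$ result. Graham, Niu and Powell (2021) give minimax rates for nonparametric dyadic regression. Cai and Yuan (2011) find a transition between pooled and cluster rates for functional data, and Goh (2018) gives the optimal rate for a selection-model intercept under independent sampling. To our knowledge, the rates $r_n(p)$ and their constants are new.

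We also borrow several ideas. The $\delta_n$ part of our lower bound is the argument of Stone (1980). The passage to a fixed process follows the individual lower bounds of Antos, Györfi and Kohler (2000). The kernels $(1-|u|^p)_+$ come from linear minimax theory (Sacks and Ylvisaker, 1978), although here the optimality extends to nonlinear estimators. Our Lemma 1 is in the spirit of the observational equivalences of Molenberghs et al. (2008), with the added requirement of exchangeability over time.

## 2. Model

### 2.1. Setup

We use the undirected model of Sakamoto (2024). For $i<j$ and $t=1,2$,
$$Y^*_{ijt}=W_{ijt}'\beta+\psi(A_i,A_j)+\epsilon_{ijt},\qquad d_{ijt}=\mathbf 1\{\eta_{ijt}\le R_{ijt}'\gamma+\varphi(B_i,B_j)\}.$$
Here $W_{ijt}=w(X_{it},X_{jt})$ and $R_{ijt}=r(Z_{it},Z_{jt})$, and the functions $w,r,\psi,\varphi$ are symmetric. We observe the covariates, the links, and $Y_{ijt}=Y_{ijt}^*$ when $d_{ijt}=1$.

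Let $\xi_i$ collect node $i$'s covariates and its fixed effects $A_i,B_i$. Let $U_i$ be its shocks, and put $\zeta_i=(\xi_i,U_i)$.

**Assumption 1.** The $\zeta_i$ are i.i.d. Given them, the vectors $(\epsilon_{ijt},\eta_{ijt})_{t=1,2}$ are independent across dyads, with a law that is a fixed symmetric function of $(\zeta_i,\zeta_j)$.

**Assumption 2.** Given $(\xi_i,\xi_j)$, the law of $(\epsilon_{ijt},\eta_{ijt})_{t=1,2}$ is unchanged when the periods are swapped.

### 2.2. Identification

Let $\Delta$ denote period 1 minus period 2. Define
$$D_{ij}=d_{ij1}d_{ij2},\quad V_{ij}=\Delta R_{ij}'\gamma,\quad \lambda_{ij}=E[\Delta\epsilon_{ij}\mid D_{ij}=1,\xi_i,\xi_j],\quad \nu_{ij}=\Delta\epsilon_{ij}-\lambda_{ij}.$$
Variables without subscripts refer to dyad $12$. By Assumption 2, $\lambda=0$ when $V=0$, which identifies $\beta$ under a rank condition.

Let $f(v)$ and $f(v|\zeta_1)$ be the marginal and conditional densities of $V$, and set
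$$\begin{aligned}
\Sigma(v)&=f(v)E[D\Delta W\Delta W'\mid V=v],\\
\Omega(v)&=f(v)E[D\Delta W\Delta W'\nu^2\mid V=v],\\
g(v)&=f(v)E[D\Delta W\lambda/V\mid V=v],\\
g_{\zeta_1}(v)&=f(v|\zeta_1)E[D\Delta W\nu\mid V=v,\zeta_1].
\end{aligned}$$
The model is *degenerate* if $\Sigma_{W\nu,1}\equiv4E[g_{\zeta_1}(0)g_{\zeta_1}(0)']=0$. Our central object is the node-level moment function
$$m(v,\zeta_1)=f(v|\zeta_1)E[D\Delta W\Delta\epsilon\mid V=v,\zeta_1],$$
whose mean is $vg(v)$.

The target is $\beta_1=c'\beta$ with $c=(1,0,\dots,0)'$. Other linear combinations follow by a change of basis. We write $c_W=\Sigma(0)^{-1}c$.

### 2.3. Estimation

Given a first-step estimator $\hat\gamma_n$, put $\hat V_{ij}=\Delta R_{ij}'\hat\gamma_n$ and $K_h(v)=K(v/h)/h$. Sakamoto's estimator is
$$\hat\beta(K,h)=\hat G^{-1}\frac1N\sum_{i<j}D_{ij}\Delta W_{ij}\Delta Y_{ij}K_h(\hat V_{ij}),\qquad \hat G=\frac1N\sum_{i<j}D_{ij}\Delta W_{ij}\Delta W_{ij}'K_h(\hat V_{ij}).$$
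We call $K$ *admissible* if it is compactly supported and Lipschitz, $K'$ has bounded variation, $\int K=1$, and $\int u^lK(u)du=0$ for $l=1,\dots,k$.

In Theorems 1–3, an *estimator* $T_n$ is any possibly randomized function of the data, of $\gamma$, and of all the fixed effects. Our upper bounds never use the fixed effects.

## 3. Asymptotic Analysis

### 3.1. Regularity Conditions

Fix an integer $k\ge2$. The following list implies Assumptions 1–7 of Sakamoto (2024), which are all of that paper's restrictions on the process.

**Condition S.** Assumptions 1 and 2 hold, and the following hold near the origin.

1. The joint density of $(V_{12},V_{13})$ has $k$ bounded continuous derivatives. It and $f$ are bounded away from zero. Almost surely, $f(\cdot|\zeta_1)$ and the joint density given $(\zeta_2,\zeta_3)$ are continuous and bounded.
2. The map $(x,y)\mapsto E[\epsilon_{121}\mid\eta_{121}\le x,\eta_{122}\le y,\xi_1,\xi_2]$ is differentiable.
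3. The variables $\Delta W,\Delta R,\nu,\lambda/V$ have finite eighth moments, and bounded eighth moments given $(V=v,\zeta_1)$.
4. The matrices $\Sigma/f$ and $\Omega/f$ are continuous, bounded and positive definite. The matrix $E[D_{12}D_{13}\Delta W_{12}\Delta W_{13}'\nu_{12}\nu_{13}\mid V_{12},V_{13}]$ is continuous and bounded.
5. The functions $g$ and $g_{\zeta_1}$ have $k$ bounded continuous derivatives.

The last bound in part 1 may depend on $(\zeta_2,\zeta_3)$. This is unavoidable, because $V_{12}$ and $V_{13}$ nearly coincide when nodes 2 and 3 are alike.

Minimax statements need uniform bounds, which we index by $M$.

**Assumption 3.** $\|\Delta W\|\le M$, $\|\Delta R\|\le M$ and $|\lambda|\le M|V|$. For $|v|\le1/M$:

1. $f(v|\zeta_1)\le M$ and $E[D\Delta\epsilon^4\mid V=v,\zeta_1]\le M$.
2. $\Sigma$ and $\Omega$ are $M$-Lipschitz, and their eigenvalues at zero are at least $1/M$.
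3. $g$ and its first $k$ derivatives are bounded by $M$.

**Assumption 4.** For a given $p\in[1,k]$ and all $|v|\le1/M$,
$$m(v,\zeta_1)-vg(v)=\sum_{l=1}^{\lfloor p\rfloor}b_l(\zeta_1)v^l+\rho(v,\zeta_1),$$
where $E\|b_l(\zeta_1)\|^2\le M^2$ and $E\|\rho(v,\zeta_1)\|^2\le M^2|v|^{2p}$.

Let $\mathcal P(k,M)$ be the class of processes satisfying Assumptions 1–3. Let $\mathcal P(k,p,M)$ be the subclass that also satisfies Assumption 4.

Assumption 4 expresses degeneracy, since its expansion has no constant term. Under Condition S, with constant bounds on $f(\cdot|\zeta_1)$, on the conditional moments and on the derivative of $g_{\zeta_1}$, degeneracy gives $\|m(v,\zeta_1)\|\le C|v|$. This is the case $p=1$.

### 3.2. A Lower Bound at a Fixed Process

A *design* specifies $w,r,\psi,\varphi,\gamma$, the law of the covariates and $B_i$, and a distribution function $F$. The link shocks $\eta_{ijt}$ are i.i.d. from $F$ and independent of the node variables. A design is *regular* if:

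- $W_{ijt}$, $R_{ijt}$ and $\varphi$ are bounded, and $F$ has a positive continuous density;
- Condition S(1) holds, with $f(\cdot|\zeta_1)$ bounded by a constant;
- $\Sigma$ is continuous and positive definite near zero.

One regular design, which we call the *reference design*, is the following. Take independent $Z_i\sim U[0,1]$, $\tilde Z_i\sim\mathcal N(0,1)$ and fair signs $\sigma_{i2},\sigma_{i3},\dots$ Set $\gamma=1$, $\psi=\varphi=0$, and
$$V_{ij}=\big((Z_i+Z_j+\tilde Z_i\tilde Z_j)\bmod 1\big)-\tfrac12,\qquad R_{ij1}=-R_{ij2}=V_{ij}/2,$$
$$W_{ij1}=-W_{ij2}=(1,\sigma_{i2}\sigma_{j2},\sigma_{i3}\sigma_{j3},\dots)',\qquad F(x)=(1+e^{-\varkappa x})^{-1},$$
for some $\varkappa>0$. The period's sign is included among the node covariates, so $w$ and $r$ do not depend on $t$.

Given $\zeta_1$, the indices $V_{12},V_{13}$ are independent and uniform. Given $(\zeta_2,\zeta_3)$, $V_{12}$ is uniform and $V_{13}-V_{12}\bmod1$ is an independent wrapped normal. Also $\Sigma(v)=4\Pi(v)I$, where $\Pi(v)=F(v/2)F(-v/2)\le\Pi(0)=1/4$. Hence the design is regular.

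**Theorem 1.** *Fix $k\ge2$, $p\ge1$ and a regular design. There are a constant $c_0>0$ and a family of processes $\{P_\theta\}$ with this design, none depending on $n$, such that:*

1. *Every $P_\theta$ satisfies Condition S. It has constant $U_i$, $\Sigma_{W\nu,1}=0$, $g\equiv0$, and $\|m(v,\zeta_1)\|\le C|v|^p$ near zero.*
2. *For every sequence of estimators $T_n$, there is a $\theta$ with*
$$\limsup_{n\to\infty}P_\theta\big(|T_n-\beta_1|\ge c_0r_n(p)\big)\ge\tfrac14 .$$

Take $p=1$, so that $r_n(p)=n^{-5/6}$. With $\hat\gamma_n=\gamma$ and $h_n=N^{-1/(2k+3)}$, Theorem 1(2) of Sakamoto (2024) would give an error of $O_p(\delta_n)=o_p(n^{-5/6})$ under every $P_\theta$. Theorem 1 rules this out.

The gap lies in the proof of that paper's Lemma 2. The variance of the normalized selection term is bounded there by $O(nh_n^3)$ and then treated as negligible. At this bandwidth, however, $nh_n^3\asymp n^{(2k-3)/(2k+3)}$ diverges.

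### 3.3. Minimax Rate and Constant

**Theorem 2.** *Fix $k\ge2$ and $p\in[1,k]$, and let $\bar r_n=\max\{\delta_n,r_n(p)\}$. For all sufficiently large $M$, there is a $c_0>0$ with*
$$\liminf_{n\to\infty}\ \inf_{T_n}\sup_{P\in\mathcal P(k,p,M)}P\big(|T_n-\beta_1|\ge c_0\bar r_n\big)\ge\tfrac14 .$$
*Conversely, some estimator has error $O_p(\bar r_n)$ uniformly over $\mathcal P(k,p,M)$.*

The two rates coincide at $p=(2k+1)/4$. Below this value, further smoothness of $g$ does not improve the rate.

For the constant, we fix the sizes of the two sources of noise. Given $\sigma,L>0$, let $\mathcal P(k,p,M;\sigma,L)$ be the subclass of $\mathcal P(k,p,M)$ in which
$$c_W'\Omega(0)c_W\le\sigma^2,\qquad E\big[(c_W'\rho(v,\zeta_1))^2\big]\le L^2|v|^{2p}\quad\text{for }|v|\le1/M.$$
Define
$$h_n^*=\left(\frac{(p+1)(2p+1)\sigma^2}{4pL^2n}\right)^{1/(2p+1)},\qquad s_n^{*2}=\frac{(p+1)\sigma^2}{p\,n^2h_n^*}.$$
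A *loss* is a bounded, continuous, nondecreasing function $\ell:[0,\infty)\to[0,\infty)$. Let $\mathcal Z\sim\mathcal N(0,1)$.

**Theorem 3.** *Fix $k\ge2$, $1\le p<\min\{2,(2k+1)/4\}$, $\sigma,L>0$ and a loss $\ell$. Let*
$$\mathcal R_n(M)=\inf_{T_n}\sup_{P\in\mathcal P(k,p,M;\sigma,L)}E_P\,\ell\big(|T_n-\beta_1|/s_n^*\big).$$
*Then $\limsup_n\mathcal R_n(M)\le E\ell(|\mathcal Z|)$ for every $M$, and*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\mathcal R_n(M)=E\ell(|\mathcal Z|).$$

For $p=1$ and every $k\ge2$, the benchmark is therefore a centered normal error with variance
$$s_n^{*2}=\big(16\sigma^4L^2/3\big)^{1/3}\,n^{-5/3}.$$
For $k=2$ and $k=3$, the theorem covers every $p$ at which $r_n(p)$ strictly dominates $\delta_n$.

### 3.4. Variance Estimation and Bandwidth Selection

For a symmetric array $H$, let
$$\mathcal V(H)=\sum_i\Big(\sum_{j\ne i}H_{ij}\Big)^2-\sum_{i<j}H_{ij}^2 .$$
This is the dyadic-robust form of Fafchamps and Gubert (2007), a version of which Sakamoto also uses. With $\hat\beta=\hat\beta(K,h)$, we estimate the variance of $\hat\beta_1$ by
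$$\hat s^2(K,h)=N^{-2}\mathcal V(\hat H),\qquad \hat H_{ij}=c'\hat G^{-1}D_{ij}\Delta W_{ij}\big(\Delta Y_{ij}-\Delta W_{ij}'\hat\beta\big)K_h(\hat V_{ij}).$$

The procedure is as follows.

1. Choose a finite set $\mathcal K$ of admissible kernels and a cap $\bar h_n\in[n^{-2/(2k+3)}/\log n,\ n^{-2/(2k+3)}]$.
2. Let $\mathcal H_n$ consist of those points $\bar h_ne^{-l/\log n}$, $l=0,1,\dots$, that are at least $n^{-1/3}/\log n$.
3. Draw independent $U[0,1]$ variables $u_{K,h}$. Minimize $\log\hat s^2(K,h)+u_{K,h}/\log n$ over the pairs in $\mathcal K\times\mathcal H_n$ at which $\hat G$ is invertible and $\hat s^2>0$.
4. Report the estimate $\tilde\beta_1$ and the standard error $\tilde s$ at the minimizer. If no pair qualifies, report $0$ and $1$.

The random perturbation breaks near-ties, so that the choice becomes asymptotically independent of the data.

Let $K_p(u)=\frac{p+1}{2p}(1-|u|^p)_+$ and $\mu_p(K)=\int|u|^p|K(u)|du$. Define
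$$e_p(K)=\left(\frac{\mu_p(K)\|K\|_2^{2p}}{\mu_p(K_p)\|K_p\|_2^{2p}}\right)^{1/(2p+1)},\qquad e_p=\min_{K\in\mathcal K}e_p(K).$$

**Theorem 4.** *Let $P_n\in\mathcal P(k,M)$ be any sequence along which $\hat\gamma_n-\gamma=o_p(\delta_n)$.*

1. *If $\bar h_n=o(n^{-2/(2k+3)})$, then $(\tilde\beta_1-\beta_1)/\tilde s\to_d\mathcal N(0,1)$.*
2. *We have $|\tilde\beta_1-\beta_1|+\tilde s=O_p(n^{-1/2})$. If $P_n\in\mathcal P(k,p,M)$, this improves to $O_p\big(r_n(p)+n^{-1}\bar h_n^{-1/2}\big)$.*
3. *If $P_n\in\mathcal P(k,p,M;\sigma,L)$ with $p$ as in Theorem 3, then $\tilde s\le(e_p+o_p(1))s_n^*$, and for every loss,*
$$\limsup_nE\,\ell\big(|\tilde\beta_1-\beta_1|/s_n^*\big)\le E\ell(e_p|\mathcal Z|).$$
4. *For any $\varepsilon>0$ and $p_0\in[1,2)$, the set $\mathcal K$ can be chosen so that $e_p\le1+\varepsilon$ for all $p\in[1,p_0]$.*

The first-step condition is Sakamoto's Assumption 10 at the bandwidth $N^{-1/(2k+3)}$. Part 1 does not require degeneracy, so the usual normal interval has asymptotically correct coverage uniformly over all degrees of degeneracy. By parts 2 and 3, its length adapts to $p$, $L$ and $\sigma$. This does not conflict with the impossibility result of Low (1997), because the smoothness $k$ that controls the bias is taken as known.

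## 4. Example

Rough node-level functions can arise from ordinary regressors. Let $Z_i$ have a smooth, compactly supported density $\pi$ with $\pi(0)>0$. Take $\gamma=1$, $\varphi=0$, $R_{ij2}=W_{ij2}=0$, and
$$R_{ij1}=Z_i+Z_j,\qquad W_{ij1}=\mathbf 1\{Z_i>0\}+\mathbf 1\{Z_j>0\}.$$
Let $\epsilon_{ijt}=\eta_{ijt}$ be i.i.d. logistic and independent of the node variables. There are no node-level shocks, so the model is degenerate.

As in Sakamoto's simulation design, the index is additive, so $(V_{12},V_{13})$ has no density given $(\zeta_2,\zeta_3)$. The example thus misses that item of Condition S, and the formal counterexample remains Theorem 1.

Put $J(v)=E[(\eta_1-\eta_2)\mathbf 1\{\eta_1\le v,\eta_2\le0\}]$. This function is smooth, with $J(0)=0$ and $J'(0)>0$. We have
$$m(v,z)=J(v)\pi(v-z)\big(\mathbf 1\{z>0\}+\mathbf 1\{z<v\}\big),\qquad g(v)=\frac{2J(v)}v\int_0^\infty\pi(z)\pi(v-z)dz .$$
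So $g$ is infinitely differentiable, and Assumption 3 holds for every $k$ with some $M$. In contrast,
$$m(v,z)=J'(0)\pi(-z)v+O(v^2)+O(|v|)\mathbf 1\{|z|\le|v|\},$$
which gives Assumption 4 with $p=3/2$.

For any admissible kernel, uniformly in $z$,
$$\int K_h(v)m(v,z)dv=hJ'(0)\pi(-z)\int_{z/h}^\infty uK(u)du+O(h^2).$$
The last integral is a nonzero, compactly supported function of $z/h$. At $z=Z_1$, the left side therefore has variance of exact order $h^3$.

Now take $k\ge3$, $\hat\gamma_n=\gamma$ and $h\asymp N^{-1/(2k+3)}$. By (A.5), (A.6) and Lemma 3 below, $\hat\beta(K,h)$ is asymptotically normal with a scale of order $(h^3/n)^{1/2}=n^{-1/2-3/(2k+3)}$. For $k=3$ this is $n^{-5/6}$ rather than $n^{-8/9}$, and it worsens as $k$ increases. The estimator of Theorem 4 has error $O_p(n^{-7/8})$ for every $k\ge3$.

## 5. Conclusion

Degeneracy at the identifying point does not make a network as informative as $N$ independent observations. When only the average selection effect is smooth, the attainable error is $n^{-5/6}$. On the classes studied here, the independent-dyad rate returns exactly when $p\ge(2k+1)/4$. In practice, the bandwidth should minimize a dyadic-robust variance that is recomputed at each candidate value. We have not treated unknown $k$, slower first steps, or the constant for $p\ge2$.

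## Appendix A. Proofs

The constant $C$ may change from line to line but never depends on $n$. We write $I(\phi)$ for the location Fisher information of a density $\phi$.

The squared Hellinger distance $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over products, and $\mathsf H$ bounds total variation. Shifting $\phi$ by $t$ gives $\mathsf H^2\le t^2I(\phi)/4$. We use the usual two-point bound: if $\mathsf H(P,Q)\le1/2$ and the values of $\beta_1$ differ by at least $2x$, then for every estimator
$$P(|T_n-\beta_1(P)|\ge x)+Q(|T_n-\beta_1(Q)|\ge x)\ge\tfrac12.\tag{A.1}$$

### Proof of Theorem 1

The following lemma reconciles a mean shift in the observed outcomes with exchangeability. The compensation takes place entirely among dyads that are unlinked in both periods.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $\phi$ be a positive symmetric density with all moments finite, and let $\log\phi$ be $\ell_\phi$-Lipschitz. Let $a,b\in(0,1)$ and $\lambda\in\mathbb R$ satisfy*
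$$C_0\ell_\phi|\lambda|\le|a-b|(1-a)(1-b).\tag{A.2}$$
*Then there is a law of $(e,u_1,u_2)$, measurable in $(a,b,\lambda)$, such that:*

1. *$u_1,u_2$ are independent $U[0,1]$, and $(e,u_1,u_2)$ has the same law as $(-e,u_2,u_1)$.*
2. *Given any one of $\{u_1\le a,u_2\le b\}$, $\{u_1\le a,u_2>b\}$ and $\{u_1>a,u_2\le b\}$, the variable $e$ has density $\phi(\cdot-\lambda)$.*
3. *$E[e\mid u_1\le x,u_2\le y]$ is a polynomial in $(x,y)$, and the density of $e$ given $(u_1,u_2)$ is at most $\phi(\cdot-\lambda)+\phi(\cdot+\lambda)$.*

**Step 1: A model with a prescribed selection effect.** Take a design, constant $U_i$, and i.i.d. $A_i$ independent of the design variables. Let $a$ and $b$ be the values of $F(R_{ijt}'\gamma+\varphi(B_i,B_j))$ for $t=1$ and $t=2$. Let $\lambda_{ij}$ be a symmetric function of $(\xi_i,\xi_j)$ that satisfies (A.2).

Independently across dyads given the node variables, draw $(e_{ij},u_{ij1},u_{ij2})$ from Lemma 1 and an independent $C_{ij}\sim\mathcal N(0,\tau^2)$. Set
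$$\eta_{ijt}=F^{-1}(u_{ijt}),\qquad \epsilon_{ijt}=C_{ij}-\tfrac12(W_{ij1}+W_{ij2})'\beta\pm\tfrac12e_{ij},$$
with the plus sign for $t=1$.

Part 1 of the lemma gives Assumptions 1 and 2 and the required law of the link shocks. By part 2, the selection effect is $\lambda_{ij}$, and $\nu_{ij}$ has density $\phi$ given $D_{ij}=1$ and the node variables. Hence $g_{\zeta_1}\equiv0$, the cross moment in S(4) vanishes, and $\Omega=\operatorname{Var}(\phi)\Sigma$. Part 3 gives S(2), and it gives the moments of $\nu$ when $\lambda$ is bounded.

By part 2 again, the data and the fixed effects have the same joint law as in the model
$$Y_{ijt}=\psi(A_i,A_j)+C_{ij}\pm\tfrac12\big(\Delta W_{ij}'\beta+\lambda_{ij}+\nu_{ij}\big)\quad\text{when }d_{ijt}=1,\tag{A.3}$$
where the $\nu_{ij}\sim\phi$ are i.i.d. and independent of everything else, including the links. All distances below are computed in (A.3).

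**Step 2: The family.** Let $\phi$ be logistic and $\tau=1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Let $\pi$ be a symmetric density on $[-1,1]$ with $I(\pi)<\infty$.

For $\theta\in[0,1]^{\mathbb N}$, let $A_i=(A_{il})_{l\ge1}$ have independent coordinates with $A_{il}-\theta_l\sim\pi$. A fixed Borel isomorphism codes this sequence as one real number. With $h_l=2^{-l}$ and $w_{ij}=c'\Delta W_{ij}$, define
$$\lambda_{ij}=\varepsilon_0w_{ij}\sum_lh_l^p(A_{il}+A_{jl}-2\theta_l)\chi(V_{ij}/h_l),\qquad \beta=2\varepsilon_0\Big(\sum_lh_l^p\theta_l\Big)c .$$

Only terms with $h_l<|V_{ij}|$ contribute, so $|\lambda_{ij}|\le4\varepsilon_0|w_{ij}|\min\{|V_{ij}|,1\}^p$. On a regular design, the right side of (A.2) is at least a positive multiple of $|V_{ij}|$. Thus (A.2) holds for a small $\varepsilon_0>0$, and $\lambda/V$ is bounded.

The same bound gives $\|m(v,\zeta_1)\|\le C|v|^p$. The variables $A_{il}-\theta_l$ are centered and independent of the covariates and links, so $g\equiv0$. Together with Step 1, this proves part 1.

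**Step 3: Changing one coordinate.** We have
$$\Delta W_{ij}'\beta+\lambda_{ij}=\varepsilon_0w_{ij}\sum_lh_l^p(A_{il}+A_{jl})\chi(V_{ij}/h_l)+2\varepsilon_0w_{ij}\sum_lh_l^p\theta_l\{1-\chi(V_{ij}/h_l)\}.$$
The first term is a function of the node variables that does not involve $\theta$. Changing $\theta_l$ alone by $t$ therefore has two effects. It shifts the $n$ variables $A_{il}$ by $t$, and it shifts the dyad noise by at most $C|t|h_l^p\mathbf 1\{|V_{ij}|\le2h_l\}$. Conditioning on the design variables and then averaging gives
$$\mathsf H^2\le Ct^2\big(n+n^2h_l^{2p+1}\big).\tag{A.4}$$

**Step 4: Conclusion.** Let $n_l=\lceil h_l^{-(2p+1)}\rceil$. Draw the $\theta_l$ independently and uniformly from $\{0,\varepsilon_1n_l^{-1/2}\}$.

Consider the sample size $n_l$ and a switch of $\theta_l$ between its two values. For a small $\varepsilon_1$, (A.4) gives $\mathsf H\le1/2$. The switch changes $\beta_1$ by $2\varepsilon_0\varepsilon_1h_l^pn_l^{-1/2}\ge2c_0r_{n_l}(p)$, where $c_0=\varepsilon_0\varepsilon_1$. By (A.1), the prior mean of
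$$P_\theta\big(|T_{n_l}-\beta_1|\ge c_0r_{n_l}(p)\big)$$
is at least $1/4$ for every $l$. By the reverse Fatou lemma, so is the prior mean of its upper limit in $l$. Some $\theta$ therefore has an upper limit of at least $1/4$. ∎

### Proof of Theorem 2

The upper bound is Theorem 4(2) with $\hat\gamma_n=\gamma$ and $\bar h_n=n^{-2/(2k+3)}$. It is uniform because it holds along every sequence. For the lower bound, use the reference design with $\varkappa=1$.

**Step 1: The rate $r_n(p)$.** All the processes in Step 2 above lie in $\mathcal P(k,p,M)$ for large $M$, with $b_l=0$. Choose $l$ with $h_l\le n^{-1/(2p+1)}<2h_l$. Compare $\theta=0$ with the sequence whose only nonzero entry is $\theta_l=\varepsilon_1n^{-1/2}$. For small $\varepsilon_1$, (A.4) and (A.1) give the bound.

**Step 2: The rate $\delta_n$.** Let $h=n^{-2/(2k+3)}$. In the construction (A.3), compare $\beta=0$, $\lambda=0$ with
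$$\beta=\varepsilon h^{k+1}c,\qquad\lambda_{ij}=-2\varepsilon h^{k+1}\chi(V_{ij}/h).$$
Since $|\lambda|\le2\varepsilon|V|$, (A.2) holds for small $\varepsilon$.

Here $m(v,\zeta_1)=vg(v)$ and $g(v)=-4\varepsilon\Pi(v)h^k\tilde\chi(v/h)c$, where $\tilde\chi(u)=\chi(u)/u$ has bounded derivatives of every order. Both processes thus lie in $\mathcal P(k,p,M)$ for large $M$. Finally, $\mathsf H^2\le C\varepsilon^2n^2h^{2k+3}=C\varepsilon^2$, and the values of $\beta_1$ differ by $\varepsilon\delta_n$. Apply (A.1). ∎

### Proof of Theorem 3

The upper bound follows from parts 3 and 4 of Theorem 4 with $\hat\gamma_n=\gamma$, on letting $\varepsilon\downarrow0$. The lower bound uses two standard results.

*(a)* Consider independent observations $x_{nl}t+\varepsilon_{nl}$ whose error densities come from a finite list, with finite Fisher informations $I_{nl}$. If $\max_l|x_{nl}|\to0$ and $\sum_lx_{nl}^2I_{nl}\to\mathcal J\in(0,\infty)$, the experiment is locally asymptotically normal in $t$ with information $\mathcal J$ (Hájek and Šidák, 1967, Chapter VI).

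*(b)* In a locally asymptotically normal experiment with information $\mathcal J$, every estimator satisfies $\sup_S\liminf_n\max_{t\in S}E_t\ell(|\hat t_n-t|)\ge E\ell(|\mathcal Z|/\sqrt{\mathcal J})$, where $S$ ranges over finite sets (van der Vaart and Wellner, 1996, Theorem 3.11.5).

**Step 1: A one-parameter family.** Fix $\varepsilon>0$ and make three choices.

- Choose a symmetric density $\pi$ on an interval $[-a_0,a_0]$, with variance $L^2$ and $L^2I(\pi)\le1+\varepsilon$. A smooth truncation of the square root of a normal density gives one, after squaring, normalizing and rescaling.
- Choose $\phi$ as in Lemma 1, with variance $\sigma^2$ and $\sigma^2I(\phi)\le1+\varepsilon$. A normal density whose logarithm is continued linearly far in the tails gives one, after normalizing and rescaling.
- Choose $\tau$ with $\sigma^2/\tau^2\le\varepsilon$.

Use the reference design and write $h=h_n^*$. For $\theta\in\mathbb R$, let $A_i-\theta\sim\pi$ and
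$$\lambda_{ij}=2(A_i+A_j-2\theta)\min\{|V_{ij}|,h\}^p,\qquad\beta=2\theta h^pc .$$

The right side of (A.2) equals $\tanh(\varkappa|V|/4)\Pi(V)$. It is asymptotic to $\varkappa|V|/16$ at zero and positive elsewhere. Fix $\varkappa>64C_0\ell_\phi a_0$. Since $|\lambda|\le4a_0\min\{|V|,h\}$, (A.2) holds on a fixed neighborhood of zero, and it holds elsewhere for large $n$.

In this model $c_W=c$, $c_W'\Omega(0)c_W=\sigma^2$, $g\equiv0$, and
$$m(v,\zeta_1)=4\Pi(v)(A_1-\theta)\min\{|v|,h\}^pc .$$
As $4\Pi\le1$, the family lies in $\mathcal P(k,p,M;\sigma,L)$ for an $M$ that does not depend on $n$ or $\theta$.

**Step 2: Its information.** Put $x_{ij}=(1-|V_{ij}/h|^p)_+$. Then
$$\Delta W_{ij}'\beta+\lambda_{ij}=2(A_i+A_j)\min\{|V_{ij}|,h\}^p+2\beta_1x_{ij}.$$
Condition on the covariates and links, whose law is free of $\theta$, and subtract the known first term in (A.3). The informative observations are then independent and of three kinds:

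- the $A_i$, with location $\beta_1/(2h^p)$;
- $2\beta_1x_{ij}+\nu_{ij}$, for each dyad linked in both periods;
- $\beta_1x_{ij}+\nu_{ij}/2\pm C_{ij}$, for each dyad linked in exactly one period.

Convolution does not increase Fisher information, so the last error has information $I_\tau\le\tau^{-2}$.

As $V\to0$, the two kinds of dyads have probabilities $1/4$ and $1/2$. By Chebyshev's inequality, the sum of $x_{ij}^2$ over each kind equals its mean times $1+o_p(1)$, because its relative variance is $O(1/n+1/(Nh))$. Also $\int(1-|u|^p)_+^2du=4p^2/\{(p+1)(2p+1)\}$. The information for $\beta_1$ is therefore
$$\frac{nI(\pi)}{4h^{2p}}+\frac{2p^2n^2h}{(p+1)(2p+1)}\Big(I(\phi)+\frac{I_\tau}2\Big)(1+o_p(1)).$$
By the definitions of $h_n^*$ and $s_n^*$, the information for $t=\beta_1/s_n^*$ converges in probability to
$$\mathcal J=\frac{L^2I(\pi)+2p\sigma^2\{I(\phi)+I_\tau/2\}}{2p+1}\le1+2\varepsilon .$$

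**Step 3: Conclusion.** All individual shifts tend to zero uniformly. Apply (a) conditionally, along subsequences on which the information converges almost surely. This gives local asymptotic normality. By (b), $\liminf_n\mathcal R_n(M)\ge E\ell(|\mathcal Z|/\sqrt{1+2\varepsilon})$. The classes increase with $M$, so letting $\varepsilon\downarrow0$ completes the proof. ∎

### Proof of Theorem 4

Under Assumption 1, a symmetric function of one dyad's variables can be written as $H_{ij}=H(\zeta_i,\zeta_j,U_{ij})$ with i.i.d. uniform $U_{ij}$. If it is centered, let $a_i=E[H_{ij}|\zeta_i]$ and $q_{ij}=H_{ij}-a_i-a_j$. Orthogonality gives
$$\operatorname{Var}\Big(\frac1N\sum_{i<j}H_{ij}\Big)=\frac4nEa_1^2+\frac1NEq_{12}^2,\qquad Eq_{12}^2=EH_{12}^2-2Ea_1^2.\tag{A.5}$$

**Step 1: Bias and variance.** Let $K\in\mathcal K$ and $n^{-1/3}/\log n\le h\le Cn^{-2/(2k+3)}$. Define
$$S_{ij}=D_{ij}\Delta W_{ij}\Delta\epsilon_{ij}K_h(V_{ij}),\qquad c_h=\Big(\int K_h(v)\Sigma(v)dv\Big)^{-1}c=c_W+O(h).$$
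Let $H_{ij}=c_h'(S_{ij}-ES_{ij})$, and let $s^2(K,h)$ be the variance in (A.5).

A Taylor expansion of $g$ gives $ES_{12}=h\int uK(u)g(hu)du=O(h^{k+1})$. Assumption 3(1) gives $E[|H_{12}|^r\mid\zeta_1]\le Ch^{1-r}$ for $r=1,2,4$. In particular, $|a_1|\le C$. Since $E[D\nu\mid\xi_1,\xi_2]=0$ and $|\lambda|\le M|V|$,
$$Eq_{12}^2=h^{-1}\big\{c_W'\Omega(0)c_W\|K\|_2^2+O(h)\big\}\asymp h^{-1}.\tag{A.6}$$
Hence $s(K,h)\ge(Cn\sqrt h)^{-1}\ge\delta_n/C$.

Under Assumption 4 the kernel removes the polynomial terms, so $a_1=\int K_h(v)c_h'\rho(v,\zeta_1)dv$. By Minkowski's inequality,
$$s^2(K,h)\le C\Big(\frac{h^{2p}}n+\frac1{n^2h}\Big).\tag{A.7}$$
On $\mathcal P(k,p,M;\sigma,L)$, the same argument gives
$$s^2(K,h)\le(1+o(1))\Big(\frac{4L^2\mu_p(K)^2h^{2p}}n+\frac{2\sigma^2\|K\|_2^2}{n^2h}\Big).\tag{A.8}$$

We use two further lemmas.

**Lemma 2.** *Let $H$ be a centered symmetric array as above, and let $1/n\le h\to0$. Suppose that $E[|H_{12}|^r\mid\zeta_1]\le Ch^{1-r}$ for $r=1,2,4$ and that $Eq_{12}^2\ge1/(Ch)$. Let $\omega^2=\operatorname{Var}(\sum_{i<j}H_{ij})$. Then $\sum_{i<j}H_{ij}/\omega\to_d\mathcal N(0,1)$ and $E|\mathcal V(H)/\omega^2-1|\le C\sqrt h$.*

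**Lemma 3.** *Under the hypotheses of Theorem 4:*

1. *For every nonrandom sequence $(K,h)$ in the range of Step 1, $\hat\beta_1(K,h)-\beta_1=s(K,h)\mathcal Z_n+O(h^{k+1})$, where $\mathcal Z_n\to_d\mathcal N(0,1)$.*
2. *With probability tending to one, $\max_{\mathcal K\times\mathcal H_n}|\hat s^2/s^2-1|\le\iota_n\equiv n^{-1/(2k+4)}$.*

**Step 2: The selected pair.** Let $(K_\circ,h_\circ)$ minimize the infeasible criterion $\log s^2(K,h)+u_{K,h}/\log n$, and let $s_\circ=s(K_\circ,h_\circ)$. This pair is independent of the data, and $s_\circ^2\le e^{1/\log n}\min s^2$.

There are $O(\log^2n)$ candidates. Two given values of the infeasible criterion lie within $4\iota_n$ of each other with probability at most $8\iota_n\log n$. Hence, with probability tending to one, all the values are more than $4\iota_n$ apart. By Lemma 3(2), with probability tending to one each feasible value is within $2\iota_n$ of its infeasible counterpart. On these two events the procedure selects $(K_\circ,h_\circ)$.

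Lemma 3(1) holds along every sequence of candidates, so it holds uniformly over them. Conditioning on the $u_{K,h}$ therefore gives
$$\tilde\beta_1-\beta_1=s_\circ\mathcal Z_n+O(h_\circ^{k+1}),\qquad\mathcal Z_n\to_d\mathcal N(0,1),\qquad\tilde s/s_\circ\to_p1.\tag{A.9}$$

**Step 3: Parts 1 and 2.** We have $h_\circ^{k+1}/s_\circ\le Cn\bar h_n^{k+3/2}$. This ratio is always bounded, and it tends to zero under the condition of part 1. This proves part 1.

For part 2, (A.5) gives $s_\circ^2\le C/n$. Under Assumption 4, evaluate (A.7) at a grid point next to $\min\{\bar h_n,n^{-1/(2p+1)}\}$.

**Step 4: Part 3.** Direct integration gives $\mu_p(K_p)=1/(2p+1)$ and $\|K_p\|_2^2=(p+1)/(2p+1)$. For $K=K_p$, the two-term expression in (A.8) is thus minimized at $h_n^*$, with value $s_n^{*2}$. For general $K$, its minimum is $e_p(K)^2s_n^{*2}$, attained at some $h\asymp n^{-1/(2p+1)}$.

Since $1\le p<(2k+1)/4$, this bandwidth eventually lies within the range of the grid, whose consecutive ratios tend to one. Hence $s_\circ\le(e_p+o(1))s_n^*$. Also $h_\circ^{k+1}\le\delta_n=o(s_n^*)$. Part 3 now follows from (A.9), because $\ell$ is monotone, bounded and continuous.

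**Step 5: Part 4.** For $l=2,\dots,k$, take a smooth, compactly supported $\Psi_l$ with $\int u^j\Psi_l(u)du=\mathbf 1\{j=l\}$ for $0\le j\le k$. For $B>1$, define
$$K_{p,B}(u)=K_p(u)-\sum_{l=2}^k\Big(\int x^lK_p(x)dx\Big)B^{-l-1}\Psi_l(u/B).$$
This kernel is admissible. As $B\to\infty$, $\|K_{p,B}-K_p\|_2\to0$ and $\mu_p(K_{p,B}-K_p)=O(B^{p-2})\to0$ for $p<2$. Thus $e_p(K_{p,B})\to1$. For fixed $K$, the map $p\mapsto e_p(K)$ is continuous, so finitely many such kernels suffice on $[1,p_0]$. ∎

### Proofs of Lemmas

#### Proof of Lemma 1

If $a=b$, then $\lambda=0$, and we take $e\sim\phi$ independent of $(u_1,u_2)$. Otherwise, define
$$\Phi(x,y)=\frac{xy(x-y)\big[(1-x)(1-y)-(x-a)(y-a)-(x-b)(y-b)\big]}{(a-b)(1-a)(1-b)},\qquad\kappa=\partial_x\partial_y\Phi .$$
Let $C_0$ bound the absolute mixed derivative of the numerator over $x,y,a,b\in[0,1]$. Then (A.2) gives $|\kappa|\ell_\phi|\lambda|\le1$.

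Given independent uniforms $(u_1,u_2)$, let $e$ have density
$$\frac{1+\kappa(u_1,u_2)}2\,\phi(e-\lambda)+\frac{1-\kappa(u_1,u_2)}2\,\phi(e+\lambda).$$
This expression integrates to one. It lies between $0$ and $\phi(e-\lambda)+\phi(e+\lambda)$, because
$$\frac{|\phi(e-\lambda)-\phi(e+\lambda)|}{\phi(e-\lambda)+\phi(e+\lambda)}\le\tanh(\ell_\phi|\lambda|)\le\ell_\phi|\lambda| .$$
Part 1 holds because $\kappa$ is antisymmetric and $\phi$ is even.

The integral of $\kappa$ over $[0,x]\times[0,y]$ is $\Phi(x,y)$. Substitution gives
$$\Phi(a,b)=ab,\qquad\Phi(a,1)=a,\qquad\Phi(1,b)=b .$$
So $\kappa$ averages to one on each of the three rectangles in part 2, which proves that part. Finally, $E[e\mid u_1\le x,u_2\le y]=\lambda\Phi(x,y)/(xy)$ is a polynomial. ∎

#### Proof of Lemma 2

We use the martingale method of Hall (1984).

**Step 0: Bounds.** We have $|a_1|\le C$, and $q$ satisfies the same conditional moment bounds as $H$. Let $\mathsf Q$ be the integral operator with symmetric kernel $E[q_{12}|\zeta_1,\zeta_2]$. Schur's test gives $\|\mathsf Q\|\le C$, and its squared Hilbert–Schmidt norm is at most $C/h$.

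Let $\Gamma$ be the kernel of $\mathsf Q^2$, and let $\varsigma(\zeta_1)=E[q_{12}^2|\zeta_1]$. Then
$$E(\mathsf Qa)^2\le CEa_1^2,\qquad E\Gamma^2\le C/h,\qquad\varsigma\le C/h .$$
By (A.5), $\omega^4\ge(n^4h^{-2}+n^5h^{-1}Ea_1^2)/C$. Since $h\ge1/n$,
$$n^5Ea_1^2+n^4h^{-1}+n^3h^{-2}+n^2h^{-3}\le Ch\,\omega^4.\tag{A.10}$$

**Step 1: Normality.** Write $\sum_{i<j}H_{ij}=\sum_jM_j$, where $M_j=(n-1)a_j+\sum_{i<j}q_{ij}$. Reveal the nodes one at a time, each with its dyads to earlier nodes. Then the $M_j$ are martingale differences, and their conditional variances sum to
$$n(n-1)^2Ea_1^2+\sum_i(n-i)\big\{2(n-1)\mathsf Qa(\zeta_i)+\varsigma(\zeta_i)\big\}+2\sum_{i<l}(n-l)\Gamma(\zeta_i,\zeta_l).$$
This sum has mean $\omega^2$. The terms $\Gamma(\zeta_i,\zeta_l)$ are uncorrelated, so its variance is at most $C(n^5Ea_1^2+n^3h^{-2}+n^4h^{-1})$.

Given $\zeta_j$, the $q_{ij}$ with $i<j$ are centered and i.i.d. Hence $\sum_jEM_j^4\le C(n^5Ea_1^2+n^3h^{-2}+n^2h^{-3})$.

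By (A.10), both bounds are $o(\omega^4)$. Thus the normalized conditional variances converge to one in $L^2$, and the normalized fourth moments sum to $o(1)$. These two conditions imply asymptotic normality (Heyde and Brown, 1970).

**Step 2: Variance estimation.** Expanding the squares gives $E\mathcal V(H)=\omega^2$. By (A.5), both $\sum_{i<j}H_{ij}^2$ and $\sum_{i<j}q_{ij}^2$ have variance at most $C(n^3h^{-2}+n^2h^{-3})$.

The $i$th row sum of $H$ is $(n-2)a_i+\sum_{j\ne i}q_{ij}+\sum_ja_j$. We have $nE(\sum_ja_j)^2\le C\omega^2/n$. By Cauchy–Schwarz, deleting the last term changes the sum of squared row sums by $O(\omega^2/\sqrt n)$ in $L^1$. What remains is
$$(n-2)^2\sum_ia_i^2+2(n-2)\sum_{i<j}(a_i+a_j)q_{ij}+2\sum_{i<j}q_{ij}^2+\sum_{i,j,l\text{ distinct}}q_{ij}q_{il}.$$

The first term has variance at most $Cn^5Ea_1^2$. So does the second, by (A.5): its summand has conditional mean $\mathsf Qa(\zeta_i)$ given $\zeta_i$, and second moment at most $CEa_1^2/h$. The third term was bounded above.

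In the square of the fourth term, a product has mean zero if some node occurs in only one factor. The remaining products are of two types. There are $O(n^4)$ four-cycles, each with mean $E\Gamma^2\le C/h$. There are $O(n^3)$ products on three nodes, each with absolute mean at most $E\varsigma^2\le C/h^2$.

By (A.10), all these variances are $O(h\omega^4)$, which proves the claim. ∎

#### Proof of Lemma 3

We work on the event $\|\hat\gamma_n-\gamma\|\le\delta_n$, whose probability tends to one. On this event $|\hat V_{ij}-V_{ij}|/h\le t_n\equiv M\delta_n/h$. Since $\delta_n\le n^{-6/7}$ and $h\ge n^{-1/3}/\log n$, we have $t_n=O(n^{-1/2})$.

Let $\mathcal I_{ij}=h^{-1}\mathbf 1\{|V_{ij}|\le Ch\}$. Because $K$ is Lipschitz with compact support,
$$|K_h(\hat V_{ij})-K_h(V_{ij})|\le Cn^{-1/2}\mathcal I_{ij}.\tag{A.11}$$
Together with (A.5), this gives $\hat G=\int K_h\Sigma+O_p(n^{-1/2})$, and hence $\hat G^{-1}c-c_h=O_p(n^{-1/2})$.

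**Step 1: Part 1.** Let $\hat S_{ij}$ be $S_{ij}$ with $\hat V_{ij}$ in place of $V_{ij}$, so that $\hat\beta-\beta=\hat G^{-1}N^{-1}\sum\hat S_{ij}$. Write
$$\frac1N\sum_{i<j}(\hat S_{ij}-S_{ij})=\Xi(\hat\gamma_n-\gamma)+\mathrm{Rem},\qquad\Xi=\frac1{Nh^2}\sum_{i<j}D_{ij}\Delta W_{ij}\Delta R_{ij}'\Delta\epsilon_{ij}K'(V_{ij}/h).$$
In $E\Xi$ we may replace $\Delta\epsilon$ by $\lambda$, and $|\lambda|\le M|V|$ gives $E\Xi=O(1)$. By (A.5), the entries of $\Xi$ have variance $O(1/(nh^2)+1/(n^2h^3))=o(1)$. The linear term is therefore $o_p(\delta_n)$.

For $|t|\le t_n$, the quantity $|K(u+t)-K(u)-tK'(u)|$ is at most $t_n$ times the variation of $K'$ on $[u-t_n,u+t_n]$. This bound has compact support and integrates over $u$ to $O(t_n^2)$. By Assumption 3(1) and Markov's inequality, $\mathrm{Rem}=O_p(t_n^2)=O_p(1/n)$.

Since $N^{-1}\sum S_{ij}=O_p(n^{-1/2})$ and $1/n=o(\delta_n)$, we obtain $\hat\beta-\beta=O_p(n^{-1/2})$ and
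$$\hat\beta_1-\beta_1=\frac1N\sum_{i<j}H_{ij}+c_h'ES_{12}+o_p(\delta_n).$$
Part 1 follows from Lemma 2 and the bound $s(K,h)\ge\delta_n/C$.

**Step 2: Part 2.** By (A.11) and Step 1,
$$|\hat H_{ij}-H_{ij}|\le O_p(n^{-1/2})\,\mathcal E_{ij},\qquad \mathcal E_{ij}=1+\mathcal I_{ij}(1+D_{ij}|\Delta\epsilon_{ij}|),$$
where the $O_p$ factor is common to all dyads.

Define the norm $\|H\|_*^2=\sum_i(\sum_{j\ne i}H_{ij})^2+\sum_{i<j}H_{ij}^2$. Then $E\|\mathcal E\|_*^2\le C(n^3+n^2/h)\le Cn^3$ and $E\|H\|_*^2\le3\omega^2$. Since $\omega\ge n/(C\sqrt h)$, it follows that $\|\hat H-H\|_*=O_p(n)=O_p(\sqrt h\,\omega)$. Consequently,
$$|\mathcal V(\hat H)-\mathcal V(H)|\le\|\hat H-H\|_*\big(2\|H\|_*+\|\hat H-H\|_*\big)=O_p(\sqrt h\,\omega^2).$$
Lemma 2 now gives $\hat s^2/s^2-1=O_p(\sqrt h)$.

The event for $\hat\gamma_n$ is common to all candidates. Every other $O_p$ bound above comes from Markov's inequality, with constants that are uniform in $(K,h)$. A union bound over the $O(\log^2n)$ candidates therefore costs only a power of $\log n$. Since $\sqrt h\le n^{-1/(2k+3)}$ on $\mathcal H_n$, part 2 follows. ∎
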